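# Stake-Weighted Information-Directed Sampling: Competing with Bayes-Optimal Planning in Nonstationary Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In a nonstationary bandit, a poor arm may hold a clue about the future, and the clue may expire. Future Information-Directed Sampling (FIDS) was designed to collect such clues, but its regret guarantee does not improve when they exist. We prove a guarantee that adapts to arbitrary predictive structure. For every prior given as a list of $M$ time-varying environments, a polynomial-time algorithm built from one-step information rules has Bayesian regret at most
$$(1+\varepsilon)\,\mathrm{OPT}_p+\tilde O_\varepsilon(\sqrt n).$$
Here $\mathrm{OPT}_p$ is the regret of the Bayes-optimal policy that sees each of its rewards with probability $p$, and $1/p$ is polylogarithmic in $M$ and the horizon $n$. Neither $p$ nor the additive term depends on the number of arms. Both concessions are needed: unless $\mathrm{NP}\subseteq\mathrm{BPP}$, $1/p$ must be at least logarithmic, and the exponent of $\sqrt n$ cannot be lowered.

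## 1 Introduction

We consider multi-armed bandits whose reward distributions change over time according to a known prior. With $K$ arms and $n$ rounds, Thompson Sampling (TS) has regret $O(\sqrt{KnH(A^\star_{1:n})})$, where $H(A^\star_{1:n})$ is the entropy of the sequence of optimal arms [2].

Song, Russo and Pacchiano [1] observed that TS ignores suboptimal arms that predict the future. Their algorithm, FIDS, adds a bonus for information about future optimal arms, and it outperforms TS in several examples. Its proved bound, however, is twice that of TS. This leaves open whether a tractable policy can exploit *whatever* predictive structure a prior contains.

The natural benchmark is the Bayes-optimal policy, and nonstationarity is a serious obstacle to matching it. In a stationary problem, an experiment skipped today can be run tomorrow. Once clues expire, one missed experiment can cost linear regret, and it is NP-hard to distinguish optimal regret at most $1$ from optimal regret at least $n^{0.99}$.

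We show that a polylogarithmic advantage in data overcomes this obstacle. Our contributions are as follows.

1. We propose *Stake-Weighted Information-Directed Sampling* (SWIDS). Theorem 3.2 shows that it matches, up to a factor $1+\varepsilon$ and an additive $\tilde O_\varepsilon(\sqrt n)$, every policy that receives a $1/\mathrm{polylog}$ fraction of the feedback. Nothing is assumed about how rewards vary in time or depend on one another.
2. We exhibit priors on which FIDS and TS have linear regret while SWIDS has regret $\tilde O(\sqrt n)$.
3. We give an offline procedure that learns how much regret is at stake in each environment. These stakes decide which information is collected and at what price.
4. Theorem 5.1 shows that the reduced feedback, the additive term and the dependence on the size of the prior are each unavoidable.

The proof runs the unknown optimal policy on rewards *predicted by the learner's posterior*. A cheap arm chosen by this "shadow" cannot be much more informative than the learner's arm, or the learner would have chosen it. The learner collects at most $\log M$ nats in total. A shadow with sparse feedback therefore cannot tell predicted rewards from real ones.

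This argument leaves a small probability of failure, which could dominate the expected regret. The stakes, together with an amplification step, control that event.

## 2 Preliminaries and Problem Formulation

There are $n\ge2$ rounds and a set $\mathcal A$ of $K$ arms. An environment $\theta\in\Theta$ is drawn from a prior $P$ with full support. It assigns to each round $t$ and arm $a$ a reward distribution $\nu^\theta_{t,a}$ with mean $\mu^\theta_t(a)$. Given $\theta$, the rewards $R_{t,a}$ are independent. They lie in a finite set $\mathcal R\subset[0,1]$.

The learner pulls $A_t$ and observes $R_{t,A_t}$. Define
$$\Delta_t(a)=\max_{a'}\mu_t^\theta(a')-\mu_t^\theta(a),\qquad \rho=\sum_{t=1}^n\Delta_t(A_t),\qquad \mathrm{Regret}(\pi,n)=\mathbb E[\rho].$$
We write $\rho^\pi$ when the policy must be specified.

**Assumption 2.1.** The prior is *listed*: $|\Theta|=M\ge3$, and the input contains every $P(\theta)$ and $\nu^\theta_{t,a}$.

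Randomness that is independent across rounds need not be listed, since it can be absorbed into $\nu^\theta_{t,a}$. Running times count arithmetic operations.

A **$p$-thinned policy** earns all its rewards, but after each pull it is shown the reward only with probability $p$, independently. It knows the prior and has unlimited computation. Let $\mathrm{OPT}_p$ be the least regret of such a policy. Thus $\mathrm{OPT}_1$ is the Bayes-optimal regret.

**Notation.** A policy may compute posteriors from a prior $w$ other than $P$. Let $w_t$ be its posterior given its history $\mathcal F_{t-1}$. The predictive distribution is $\bar\nu_{t,a}=\sum_\theta w_t(\theta)\nu^\theta_{t,a}$, with mean $\bar\mu_t(a)$. Put
$$I_t(a)=I_t(\theta;R_{t,a})=\sum_\theta w_t(\theta)\,\mathrm{KL}(\nu^\theta_{t,a}\|\bar\nu_{t,a}),\qquad e_t(a)=|\mu_t^\theta(a)-\bar\mu_t(a)|.$$
Logarithms are natural unless marked.

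### 2.1 Preliminaries about FIDS

FIDS [1] draws its arm from a distribution $\pi_t$ that maximizes
$$\sum_a\pi_t(a)\bar\mu_t(a)+\sigma\sqrt{2K\sum_a\pi_t(a)\,I_t(A^\star_{t+1:n};R_{t,a})},\tag{1}$$
where $\sigma$ is a sub-Gaussian constant. This bonus gives no credit to a clue that is useful only in combination with another. It also values all information about future optimal arms equally, regardless of the regret that the information prevents.

## 3 SWIDS Algorithm

Our building block is the one-step rule
$$A_t\in\arg\max_{a\in\mathcal A}\ \bar\mu_t(a)+\lambda_tI_t(a),\tag{2}$$
where $\lambda_t>0$ is a price for information. With a constant price, this is regularized information-directed sampling [4, 5]. We first show that it already competes with every thinned policy if regret is capped. The proof is in Appendix D.1.

**Proposition 3.1.** Let $P$ be any discrete prior, listed or not, with entropy at most $H>0$. Let $B>0$, $\varepsilon\in(0,1]$ and $p\le\varepsilon^3/H$. Rule (2) with $w=P$ and $\lambda_t=\varepsilon B/H$ satisfies, for every $p$-thinned $\pi$,
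$$\mathbb E\min(\rho,B)\le\mathbb E\min(\rho^\pi,B)+4\varepsilon B+2\sqrt{nH/\varepsilon}+1.$$

To remove the cap, we first let it depend on the environment. Fix $\varepsilon\in(0,1]$ and set
$$\begin{gathered}
H=\log M,\quad L=\lceil\log_2n\rceil+2,\quad \alpha=\frac\varepsilon5,\quad D=10L,\quad J=\Big\lceil\frac{DL}\alpha\Big\rceil,\\
\delta=\frac D{8J},\quad\gamma=\frac\delta{2J},\quad\zeta=\frac\delta{4L},\quad\eta=\frac{\delta\gamma}{4H},\quad T=\frac8{\alpha\zeta},\\
G=\frac H\gamma+\frac{TL}\eta,\qquad c_0=\frac{8(\sqrt{2nG}+1)}\delta,\qquad p=\frac{\delta\zeta}{16G}.
\end{gathered}\tag{3}$$

A *stake function* is a map $c:\Theta\to[c_0,c_0+n]$. The *level* of $\theta$ is $c(\theta)$ rounded down to a power of two. There are at most $L$ levels.

The **base policy** $\mathsf B(c)$ is rule (2), run as a $\gamma$-thinned policy with two modifications:

- Its prior is $w(\theta)\propto P(\theta)c(\theta)$.
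- Its price is $\lambda_t=\eta\beta_t$, where $\beta_t$ is the smallest level whose posterior probability is at least $\zeta$.

Such a level exists because $\zeta L\le1$. The policy favors information about environments with high stakes, but pays a high price only after low stakes have become implausible.

SWIDS learns stake functions offline and then combines $J$ base policies. It is specified in Algorithm 1 in Section 4.

**Theorem 3.2.** Under Assumption 2.1, SWIDS runs in time polynomial in $n,K,M,|\mathcal R|$ and $1/\varepsilon$, and
$$\mathrm{Regret}(\pi^{\mathrm{SWIDS}},n)\le(1+\varepsilon)\,\mathrm{OPT}_p+20\sqrt{nG},$$
where
$$1/p=O(\varepsilon^{-7}\log M\,\log^{10}n),\qquad G=O(\varepsilon^{-5}\log M\,\log^7n).$$
The expectation includes the randomness of training. The additive term is at most $\varepsilon\sqrt{n/p}$.

*Proof.* We combine two lemmas, which are stated in Section 4 and proved in Appendix C.

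Training produces a mixture of base policies. Let $Q_\theta$ be the quantile function of this mixture's regret in environment $\theta$. Define its trimmed mean and upper quantile by
$$m_\theta=\int_0^{1-2\delta}Q_\theta(u)\,du,\qquad q_\theta=Q_\theta(1-2\delta).$$
Then
$$\begin{aligned}
\mathrm{Regret}(\pi^{\mathrm{SWIDS}},n)
&\overset{(a)}\le\frac{\mathbb E[m_\theta+\delta q_\theta]}{1-\alpha}+3\sqrt{nG/2}+3\\
&\overset{(b)}\le\frac{(1+2\alpha)\mathrm{OPT}_p+\delta c_0+2}{1-\alpha}+3\sqrt{nG/2}+3\\
&\overset{(c)}\le(1+\varepsilon)\mathrm{OPT}_p+20\sqrt{nG}.
\end{aligned}$$
Here (a) is Lemma 4.2, (b) is Lemma 4.1, and (c) uses $\alpha\le1/5$ and $nG\ge36$.

The orders of $p$ and $G$ follow from (3). The last claim follows from $G=\delta^2/(64Lp)$ and $\delta\le\varepsilon/40$. One round of a base policy takes $O(KM|\mathcal R|)$ operations, and Algorithm 1 executes at most $n^3M+nJ$ such rounds. ∎

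The theorem also gives a comparison with the unthinned optimum when the learner runs faster than the environment, as when each period brings several users.

**Corollary 3.3.** Repeat each round $k$ times with fresh rewards. For a suitable $k=O(\varepsilon^{-7}H\log^{11}(nH/\varepsilon))$, SWIDS on the repeated problem satisfies
$$\frac1k\mathrm{Regret}(\pi^{\mathrm{SWIDS}},kn)\le(1+\varepsilon)\,\mathrm{OPT}_1+\varepsilon\sqrt n,$$
where $\mathrm{OPT}_1$ refers to the original problem.

The proof is in Appendix D.2. To reach the same conclusion, the entropy bounds for TS and FIDS require $k$ to grow linearly in $K$.

**Remark 3.1.** If the prior is a product over consecutive blocks of rounds, $\mathrm{OPT}_p$ is additive across blocks. Running SWIDS on each block makes $p$ and the computation per block independent of the number of blocks. The additive term is then paid once per block.

### 3.1 Illustrative Examples: When Do Existing Rules Fail?

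**Example 3.1 (Split magic arms).** Let $K=n\ge4$ be even, and identify $\mathcal A$ with $\{0,\dots,K-1\}$. Draw $U,Z$ independently and uniformly from $\mathcal A$.

In the first half of the horizon, arm 1 pays $1$, arm 2 pays $U/K$, and arm 3 pays $((U+Z)\bmod K)/K$. In the second half, arm $Z$ pays $1$. All other rewards are zero.

Each first-half reward, taken alone, is independent of $Z$. The bonus in (1) therefore vanishes, and FIDS pulls only arm 1, as does TS. With probability at least $1/2$ they never find $Z$, so their regret is at least $n/4$.

A thinned policy can pull arms 2 and 3 until it has seen both, which takes $2/p$ pulls in expectation. By Markov's inequality, it runs out of time with probability at most $4/(pn)$. Hence $\mathrm{OPT}_p\le4/p$, and SWIDS has regret $\tilde O(\sqrt n)$.

Changing the information target to $\theta$ is not sufficient by itself. To see this, say that an arm *displays* $y\in(0,1]$ if it pays $(1\pm y)/2$ with a fair sign, and is *blank* if it pays $1/2$. Both have mean $1/2$, and any finite message can be encoded by $y$.

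**Example 3.2 (Unequal stakes).** Let $N=n^{1/4}$ be a large even integer and $K=2n$. Let $Z$ be a uniform arm. Independently, let $U\in[N]$ equal $1$ with probability $1/(2N)$, with the other values equally likely.

For $N/2$ rounds, arm $U$ displays $Z$ and the others are blank. Afterwards, arm $Z$ pays $\mathbf 1\{U=1\}$ and the others pay zero.

Pulling arm 1 at the start gives $\mathrm{OPT}_p\le ne^{-pN/2}$. Now consider rule (2) with $w=P$ and any positive prices. While it has seen only blanks, each untested arm in $\{2,\dots,N\}$ is more informative than arm 1. It therefore misses $Z$ whenever $U=1$, and has regret $\Omega(n^{3/4})$. SWIDS again has regret $\tilde O(\sqrt n)$.

## 4 Learning the Stakes from Simulated Data

> **Algorithm 1: SWIDS, training and deployment**
>
> *Training phase.* Set $c_1\equiv c_0$. For $i=1,\dots,n^2$ and every $\theta$:
> 1. Simulate $\mathsf B(c_i)$ once in environment $\theta$, and record its regret $\rho_i(\theta)$.
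> 2. Let $c_{i+1}(\theta)$ be the projection of $c_i(\theta)+\mathbf 1\{\rho_i(\theta)>c_i(\theta)\}-\delta$ onto $[c_0,c_0+n]$.
>
> *Deployment phase.* Draw $J$ copies independently and uniformly from $\mathsf B(c_1),\dots,\mathsf B(c_{n^2})$. All copies start live, with deficit $X^j=0$. Set the threshold $b=1$. In round $t$:
> 1. Each live copy $j$ recommends an arm $A_t^j$.
> 2. Compute the posterior means $\hat\mu_t$ from $P$ and all observations. Let $A_t^0$ maximize $\hat\mu_t$ among the recommendations.
> 3. Draw $\xi_t\in\{0,\dots,J\}$, with probability $\gamma$ for each $j\ge1$. If copy $\xi_t$ exists and is live, pull its arm and show it the reward. Otherwise pull $A_t^0$.
> 4. For each live $j$, add $\hat\mu_t(A_t^0)-\hat\mu_t(A_t^j)$ to $X^j$.
> 5. While some live copy has $X^j>b$, drop one such copy. Double $b$ immediately after every $D$-th drop, counted over the whole run.

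Deficits never exceed $n$, so drops occur at no more than $L-2$ thresholds. At most $D(L-2)<J$ copies are dropped, and a live copy always remains.

### 4.1 On the Training Phase

A stake rises when the simulated regret exceeds it and falls slowly otherwise. It thus tracks an upper quantile of the regret. Training never computes or queries the optimal policy.

**Lemma 4.1.** With the expectation over training and $\theta\sim P$,
$$\mathbb E[m_\theta+\delta q_\theta]\le(1+2\alpha)\mathrm{OPT}_p+\delta c_0+2.$$

The trimming discards the worst runs *within each environment*. No environment is discarded, so repetition can remove the remaining failures.

### 4.2 On the Deployment Phase

Repetition has a cost, because a failed copy may keep requesting poor arms. The dropping rule limits this cost. The threshold doubles only after $D$ copies exceed it, and with high probability one of these is an ordinary run.

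**Lemma 4.2.** Conditional on any outcome of training, deployment has regret at most
$$\frac{\mathbb E_{\theta\sim P}[m_\theta+\delta q_\theta]}{1-\alpha}+3\sqrt{nG/2}+3.$$

## 5 Towards the Full Bayes-Optimal Benchmark

One would like to take $p=1$, remove the additive term, and replace Assumption 2.1 by tractable posterior inference. Each of these is impossible in general.

**Theorem 5.1.** Assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$, and fix $\kappa\in(0,1/2)$ and $C>0$. No randomized polynomial-time algorithm achieves any one of the following guarantees.

- **(a)** Regret at most $n^{1-\kappa}(\mathrm{OPT}_p+1)$ for all listed priors, with $p=\min(1,C_\kappa/\log M)$ for a suitable constant $C_\kappa$.
- **(b)** Regret at most $n^{1/2-\kappa}(\mathrm{OPT}_p+1)$ for all listed priors, with $p=\log^{-C}(nKM)$.
- **(c)** Regret at most $n^{1-\kappa}(\mathrm{OPT}_p+1)$, with $p=\log^{-C}(\text{input length})$, for a certain family of succinctly described priors that admit exact polynomial-time posterior inference.

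The proof is in Appendix D.3. By (a), a logarithmic advantage in feedback is needed even for a nearly linear approximation factor. By (b), no polylogarithmic advantage lowers the additive exponent.

## 6 Conclusion

For listed nonstationary priors, unlimited planning can be replaced by one-step information rules and polylogarithmically more feedback. The loss is a factor $1+\varepsilon$ and an additive term whose exponent is optimal.

The result has limits. Its gain over the entropy bound appears when the number of arms is large, and the running time is polynomial in $M$, which can be exponential in the number of change points. The powers of $\log n$ and $1/\varepsilon$ in (3) are also too large to serve as practical tuning. Whether $1/p=O_\varepsilon(\log(nM))$ suffices remains open.

## A More Related Work

**Nonstationary bandits.** The bounds in [1, 2, 3] compare the learner with an oracle that has extra information. They scale with an entropy or with predictive information, and do not adapt to how cheaply that information can be acquired. Guha, Munagala and Shi [11] approximate the optimal *reward* for classes of independent restless arms. Afshar, Zhang and Pacchiano [12] address informative suboptimal arms through model selection among supplied learners.

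**Competitive information gathering.** The closest statistical results concern the decision-estimation coefficient [6, 7]. Its upper and lower bounds match up to a $\log M$ change in an information radius, which resembles our change in feedback rate. Those results concern minimax regret in a fixed environment. Logarithmic approximations are also known for decision trees and active learning [9, 10], where a test remains available at all times.

**Techniques.** Running an optimal policy on reference answers appears in [8] and in the lower bounds of [6, 7]. Comparison with a handicapped optimum is resource augmentation [13]. Our change of measure is a variant of the Hellinger chain rule [14, 6]. Training combines the game-theoretic view of boosting [15] with a variational formula for tail means [16]. Lemma B.1 follows the entropy method of [18].

## B Information Theoretic Preliminaries

Let $\theta\sim w$, with entropy at most $H$. Pinsker's inequality gives
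$$\mathbb E[e_t(a)^2\mid\mathcal F_{t-1}]\le I_t(a)/2.\tag{4}$$
If $o_t(a)$ is the conditional probability of observing a reward of arm $a$ in round $t$, the chain rule gives
$$\mathbb E\sum_{t,a}o_t(a)I_t(a)\le H.\tag{5}$$
We also use the standard bound $\sum_y(\sqrt{\nu(y)}-\sqrt{\nu'(y)})^2\le\mathrm{KL}(\nu\|\nu')$.

The copies in Algorithm 1 are dependent because they share a schedule. The next lemma handles this.

**Lemma B.1.** Let $\xi_1,\dots,\xi_n$ be as in Algorithm 1, and let $\omega_1,\dots,\omega_J$ be further independent variables. Let $F_j$ be an event of probability $2\delta$ determined by $V_j=(\omega_j,(\mathbf 1\{\xi_t=j\})_{t\le n})$. Then the event $F$ that at least $D$ of the $F_j$ occur has probability at most $1/n$.

*Proof.* For $x\in[0,1]$ and $y\in(0,1]$, put $d(x,y)=x\log(x/y)-x+y$. Elementary calculus gives
$$\tfrac12(x-y)^2\le d(x,y)\le\frac{(x-y)^2}y,\qquad d(x,y)\ge x-2y.$$
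Since $\gamma\le1/2$, the binary divergence satisfies
$$\mathrm{kl}(x,\gamma)=d(x,\gamma)+d(1-x,1-\gamma)\le5d(x,\gamma).$$
The divergence between two distributions is the sum of $d$ over their coordinates. So every distribution $(x_0,\dots,x_J)$ satisfies
$$\sum_{j\ge1}\mathrm{kl}(x_j,\gamma)\le5\,\mathrm{KL}(x\|\mathrm{law}(\xi_t)).\tag{6}$$

Assume $\mathbb P(F)>0$, and let $\mathbb Q=\mathbb P(\cdot\mid F)$. The chain rule and convexity give
$$\mathrm{KL}(\mathbb Q_{V_j}\|\mathbb P_{V_j})\le\mathrm{KL}(\mathbb Q_{\omega_j}\|\mathbb P_{\omega_j})+\sum_t\mathbb E_{\mathbb Q}\,\mathrm{kl}\big(\mathbb Q(\xi_t=j\mid\omega,\xi_{<t}),\gamma\big).$$
Sum over $j$. By (6) and the independence of the $\omega_j$ under $\mathbb P$, the right side totals at most $5\,\mathrm{KL}(\mathbb Q\|\mathbb P)=5\log(1/\mathbb P(F))$.

By data processing, the left side totals at least $\sum_j(\mathbb Q(F_j)-4\delta)\ge D-4\delta J=5L$. Hence $\mathbb P(F)\le e^{-L}\le1/n$. ∎

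## C Supporting Lemmas in the Proof of Theorem 3.2

The first lemma holds for arbitrary parameter values.

**Lemma C.1 (Shadow lemma).** Let $\theta\sim w$, with entropy at most $H$. Run rule (2) as a $\gamma$-thinned policy with $\lambda_t=\eta\beta_t$, where $\beta_t$ is determined by $\mathcal F_{t-1}$ and takes at most $L$ positive values. Let $\pi$ be $p$-thinned, let $T>0$, and put $G=H/\gamma+TL/\eta$.

On an extended probability space, there are $\tau\in[n+1]$ and $\tilde\rho,\mathcal E\ge0$ with the following properties.

1. For $t\le n$, given $\mathcal F_{t-1}$ and $\{\tau=t\}$, the law of $\theta$ is $w_t$.
2. $\mathbb E\,\mathcal E\le\sqrt{2nG}$.
3. If $\tau=n+1$, then $\rho\le\tilde\rho+\mathcal E+\sum_t\lambda_tI_t(A_t)$.
4. If $\tau\le n$, then $T\beta_\tau<\tilde\rho+\mathcal E+1$.
5. For every $f$ with values in $[0,1]$,
$$\sqrt{\mathbb Ef(\theta,\tilde\rho)}\le\sqrt{\mathbb Ef(\theta,\rho^\pi)}+\sqrt{pG}.$$

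*Proof.* Run a shadow copy of $\pi$ beside the learner, and call its arms $\tilde A_t$. Define
$$x_t=(\bar\mu_t(A_t)-\bar\mu_t(\tilde A_t))_+,\qquad \tau=\min\Big\{t:\sum_{s\le t}x_s>T\beta_t\Big\},$$
with $\tau=n+1$ if there is no such round.

In each round the shadow is shown a freshly drawn reward with probability $p$. This reward comes from $\bar\nu_{t,\tilde A_t}$ if $t<\tau$, and from $\nu^\theta_{t,\tilde A_t}$ otherwise. The shadow never affects the learner. Set
$$\tilde\rho=\sum_{t\le n}\Delta_t(\tilde A_t),\qquad\mathcal E=\sum_{t\le n}e_t(A_t)+\sum_{t<\tau}e_t(\tilde A_t).$$

*Property 1.* Let $\mathcal G_t$ consist of both histories before round $t$ and the shadow's random seed. It determines $A_t$, $\tilde A_t$ and whether $\tau\le t$. On $\{\tau\ge t\}$, the likelihood of the shadow's observations does not involve $\theta$. So on this event, the law of $\theta$ given $\mathcal G_t$ is $w_t$.

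*Property 2.* Rule (2) gives
$$\bar\mu_t(\tilde A_t)+\lambda_tI_t(\tilde A_t)\le\bar\mu_t(A_t)+\lambda_tI_t(A_t),\tag{7}$$
so $I_t(\tilde A_t)\le I_t(A_t)+x_t/\lambda_t$.

For each value $v$ of $\beta_t$, consider the last $t<\tau$ with $\beta_t=v$. The definition of $\tau$ shows that $\sum_{t<\tau:\beta_t=v}x_t\le Tv$. Hence $\sum_{t<\tau}x_t/\lambda_t\le TL/\eta$. Also, (5) gives $\mathbb E\sum_tI_t(A_t)\le H/\gamma$. Therefore
$$\mathbb E\sum_{t<\tau}I_t(\tilde A_t)\le G.\tag{8}$$
By (4) and Cauchy–Schwarz, each of the two sums in $\mathcal E$ has expectation at most $\sqrt{nG/2}$. For the second sum we condition on $\mathcal G_t$.

*Properties 3 and 4.* Inequality (7) implies
$$\Delta_t(A_t)\le\Delta_t(\tilde A_t)+\lambda_tI_t(A_t)+e_t(A_t)+e_t(\tilde A_t).$$
Summing gives property 3. Next, $x_t\le\Delta_t(\tilde A_t)+e_t(A_t)+e_t(\tilde A_t)$. Summing over $t<\tau$ and using $x_\tau\le1$ gives property 4.

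*Property 5.* If $t<\tau$ and the shadow is shown $y$, put
$$u_t=\sqrt{\nu^\theta_{t,\tilde A_t}(y)\big/\bar\nu_{t,\tilde A_t}(y)}.$$
Otherwise put $u_t=1$. Let $Z_t=\prod_{s\le t}u_s$.

Almost surely $w_t(\theta)>0$, so $\nu^\theta_{t,a}\ll\bar\nu_{t,a}$. Thus $Z_n^2$ is the density of the process in which the shadow always receives real rewards. In that process it is a genuine run of $\pi$, so
$$\mathbb E[Z_n^2f(\theta,\tilde\rho)]=\mathbb Ef(\theta,\rho^\pi).\tag{9}$$

Condition on $\theta$ and $\mathcal G_t$. Then $\mathbb Eu_t^2=1$, and
$$h_t:=\mathbb E(1-u_t)^2=2(1-\mathbb Eu_t)\le p\,\mathbf 1\{t<\tau\}\,\mathrm{KL}(\nu^\theta_{t,\tilde A_t}\|\bar\nu_{t,\tilde A_t}).$$
Let $\psi(z)=(1-z)_+^2$. For $0\le z\le1$,
$$\mathbb E\psi(zu_t)\le\mathbb E(1-zu_t)^2=\psi(z)+zh_t.$$
For $z>1$, we have $\mathbb E\psi(zu_t)\le\mathbb E\psi(u_t)\le h_t$. In both cases the expected increase of $\psi$ is at most $h_t$.

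Remove the conditioning and apply (8) to obtain $\mathbb E\psi(Z_n)\le pG$. Finally, $\sqrt f\le Z_n\sqrt f+(1-Z_n)_+$. Taking $L^2$ norms and using (9) proves property 5. ∎

**Lemma C.2.** With the parameters in (3), for every stake function $c$, the policy $\mathsf B(c)$ satisfies
$$\mathbb E_{\theta\sim P}\big[\min(\rho,c(\theta))-\delta c(\theta)\big]\le(1+2\alpha)\mathrm{OPT}_p.$$

*Proof.* Let $\pi$ attain $\mathrm{OPT}_p$. Apply Lemma C.1 with $\theta\sim w\propto Pc$. Abbreviate $c=c(\theta)$, $r=\mathbb E_w[\rho^\pi/c]$ and $S=\sqrt{2nG}+1$.

*The price is rarely too high.* Let $F$ be the event that $\beta_t>c$ for some $t$. On $F$, the posterior probability of the true level falls below $\zeta$ at some time. Fix a level and stop when its posterior probability first falls below $\zeta$. The probability that this happens and the level is the true one is at most $\zeta$. Hence $\mathbb P(F)\le L\zeta$.

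*The shadow is rarely stopped.* By property 1 and the definition of $\beta_t$, given $\tau\le n$ the true level equals $\beta_\tau$ with probability at least $\zeta$. In that case $\beta_\tau>c/2$. Therefore
$$\begin{aligned}
\zeta\,\mathbb P(\tau\le n)
&\overset{(a)}\le\mathbb P(\tilde\rho>Tc/4)+\mathbb P(\mathcal E+1>Tc_0/4)\\
&\overset{(b)}\le\frac{8r}T+2pG+\frac{4S}{Tc_0}.
\end{aligned}$$
Here (a) uses property 4, and (b) uses properties 2 and 5 with Markov's inequality. Since $T\zeta=8/\alpha$,
$$\mathbb P(\tau\le n)\le\alpha r+\frac{2pG}\zeta+\frac S{c_0}.$$

*Combining the bounds.* Property 5 gives
$$\mathbb E\min(\tilde\rho/c,1)\le(\sqrt r+\sqrt{pG})^2\le(1+\alpha)r+(1+1/\alpha)pG.$$
Outside $F\cup\{\tau\le n\}$, property 3 gives $\rho/c\le\tilde\rho/c+\mathcal E/c_0+\eta\sum_tI_t(A_t)$. Using (5) and $1+1/\alpha\le2/\zeta$, we obtain
$$\mathbb E_w\min(\rho/c,1)\le(1+2\alpha)r+L\zeta+\frac{\eta H}\gamma+\frac{4pG}\zeta+\frac{2S}{c_0}.$$
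By (3), each of the last four terms equals $\delta/4$. Multiplying by $\mathbb E_P[c]$ proves the lemma. ∎

**Proof of Lemma 4.1.** Put $N=n^2$ and $\mathcal C=[c_0,c_0+n]$, and fix $\theta$. Training performs projected gradient ascent with unit steps on the concave functions
$$g_i(v)=\min(\rho_i(\theta),v)-\delta v.$$
Their supergradients lie in $[-1,1]$, and $\mathcal C$ has length $n$. The regret of gradient ascent is then at most $(n^2+N)/2=N$ [17], so
$$\max_{v\in\mathcal C}\frac1N\sum_ig_i(v)\le\frac1N\sum_ig_i(c_i(\theta))+1.\tag{10}$$

Let $\phi_\theta(v)=\int_0^1\min(Q_\theta(u),v)\,du-\delta v$. By the definition of the mixture, $\phi_\theta(v)=N^{-1}\sum_i\mathbb E[g_i(v)\mid c_i]$. Since $\min(\rho,v)=\int_0^v\mathbf 1\{\rho>y\}\,dy$,
$$\sup_v\Big|\phi_\theta(v)-\frac1N\sum_ig_i(v)\Big|\le\int_0^n\Big|\frac1N\sum_i\big(\mathbf 1\{\rho_i(\theta)>y\}-\mathbb P(\rho_i(\theta)>y\mid c_i)\big)\Big|\,dy.$$
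The summands are martingale differences of variance at most $1/4$. The right side thus has expectation at most $n/(2\sqrt N)\le1$.

Average (10) over $\theta\sim P$, and apply Lemma C.2 conditionally on each $c_i$. This gives
$$\mathbb E\max_{v\in\mathcal C}\phi_\theta(v)\le(1+2\alpha)\mathrm{OPT}_p+2.$$
At $v=\max(q_\theta,c_0)\in\mathcal C$, we have $\phi_\theta(v)\ge m_\theta+2\delta q_\theta-\delta(q_\theta+c_0)$. The lemma follows. ∎

**Proof of Lemma 4.2.** For the analysis, give each copy its own independent reward table from environment $\theta$. Continue dropped copies virtually, showing copy $j$ a reward whenever $\xi_t=j$. This leaves the law of the actual run unchanged.

Let $\rho^j=\sum_t\Delta_t(A_t^j)$ for $0\le j\le J$. Given $\theta$, each copy $j\ge1$ has the law of the trained mixture. Using private randomness to split atoms, write $\rho^j=Q_\theta(U_j)$ with $U_j$ uniform on $[0,1]$.

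Call copy $j$ *good* if $U_j\le1-2\delta$, and *bad* otherwise. Good copies have $\rho^j\le q_\theta$, and $\mathbb E[\rho^j\mathbf 1\{j\text{ good}\}\mid\theta]=m_\theta$. By Lemma B.1, fewer than $D$ copies are bad, except with probability at most $1/n$.

Since $\xi_t$ is independent of the past and of $\theta$, the tower rule shows that the regret of deployment equals
$$\mathbb E\Big[\rho^0+\gamma\sum_jX^j\Big],\tag{11}$$
where $X^j$ now denotes the final deficit.

Put $\mathcal E'=\sum_t\max_{j\text{ live}}|\hat\mu_t(A_t^j)-\mu_t^\theta(A_t^j)|$. Each live copy is served with probability $\gamma$. Bound the squared maximum by the sum of squares, and apply (4) and (5) to the pooled posterior. This gives
$$\mathbb E\,\mathcal E'\le\sqrt{nH/(2\gamma)}\le\sqrt{nG/2}.$$
Replacing estimated means by true means shows that
$$X^j\le\rho^j+2\mathcal E'\ \text{ for all }j\ge1,\qquad \rho^0\le\rho^j+2\mathcal E'\ \text{ if }j\text{ is never dropped}.$$

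Suppose fewer than $D$ copies are bad. At least $J-DL\ge(1-\alpha)J$ copies are good and never dropped. Averaging over them gives
$$\rho^0\le\frac1{(1-\alpha)J}\sum_{j\ge1}\rho^j\mathbf 1\{j\text{ good}\}+2\mathcal E'.$$
Whenever a threshold $b$ is doubled, some good copy has exceeded it, so $b<q_\theta+2\mathcal E'$. No deficit exceeds the final threshold by more than $1$. Hence $X^j\le2q_\theta+4\mathcal E'+2$ for every $j$. Since $\gamma J=\delta/2$,
$$\gamma\sum_jX^j\le\delta q_\theta+\mathcal E'+1.$$
On the exceptional event, the quantity inside (11) is at most $2n$, which contributes at most $2$. Taking expectations proves the lemma. ∎

## D Other Results

### D.1 Proof of Proposition 3.1

Apply Lemma C.1 with $\gamma=L=T=1$, $\beta_t=B$ and $\eta=\varepsilon/H$. Then $G\le2H/\varepsilon$. Properties 3 and 4 together give
$$\min(\rho,B)\le\min(\tilde\rho,B)+\mathcal E+1+\sum_t\lambda_tI_t(A_t).$$
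The last sum has expectation at most $\varepsilon B$, and $\mathbb E\,\mathcal E\le2\sqrt{nH/\varepsilon}$. Property 5 gives
$$\mathbb E\min(\tilde\rho,B)\le\mathbb E\min(\rho^\pi,B)+2B\sqrt{pG},$$
and $2\sqrt{pG}\le3\varepsilon$. ∎

### D.2 Proof of Corollary 3.3

Let $p$ be given by (3) for horizon $kn$. If the constant in $k$ is large enough, then $pk\ge\max\{4,\log(4n^2/\varepsilon)\}$.

A $p$-thinned policy can hold the original optimal policy's arm throughout each block and pass on the first reward that it sees. Some block has no observation with probability at most $ne^{-pk}$. The thinned optimum of the repeated problem is therefore at most
$$k\,\mathrm{OPT}_1+kn^2e^{-pk}\le k(\mathrm{OPT}_1+\varepsilon/4).$$
The additive term in Theorem 3.2 is at most $\varepsilon\sqrt{kn/p}\le k\varepsilon\sqrt n/2$. Substituting both bounds proves the corollary. ∎

### D.3 Proof of Theorem 5.1

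We use two NP-hard gap problems. In each, $s$ is the instance size, assumed large, and $k\le s$ is part of the input.

- **Set cover** [19]. For an absolute constant $a>0$, distinguish instances with a cover of size $k$ from those whose covers all have size greater than $ak\log s$.
- **Monotone satisfying assignment** [20]. Given an AND of clauses, each an OR of conjunctions of variables, distinguish formulas satisfied by $k$ true variables from those requiring more than $gk$. Here $g=\lfloor2^{\sqrt{\log s}}\rfloor$.

Each reduction begins with $n_1$ *probe rounds*, in which every arm is blank or displays a message. These rounds cause no regret. On a YES instance, $k$ observed probes will suffice for zero regret afterwards.

We ensure $pn_1\ge\max(2k,8\log n)$. A thinned policy can repeat each probe until it is observed, so a Chernoff bound gives $\mathrm{OPT}_p\le ne^{-pn_1/8}\le1$. The assumed algorithm then has regret at most $2n^{1-\kappa}$, or $2n^{1/2-\kappa}$ in part (b).

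On a NO instance, we show that every policy has regret at least $3n^{1-\kappa}$, or $3n^{1/2-\kappa}$ in part (b). Polynomially many simulations then distinguish the two cases.

**Part (a).** Take $s$ disjoint copies of a set cover instance, and replace $k$ by $sk$. There are now at most $s^2$ elements and $s^2$ sets, and $k\ge s$. Put $n_1=\lfloor ak\log s\rfloor$ and $K=2\lceil s^{3/\kappa}\rceil$.

Let $\theta=(U,Z)$ consist of a uniform element and an independent uniform arm. In probe rounds, arm $i$ displays $Z$ if set $i$ contains $U$, and all other arms are blank. In $K/2$ further rounds, arm $Z$ pays $1$ and the others pay zero. Thus $s^{3/\kappa}\le n\le K$.

Since $\log M=O_\kappa(\log s)$, a large $C_\kappa$ ensures the condition on $pn_1$. On a YES instance, probing a cover reveals $Z$.

On a NO instance, fix the policy's seed. The probes that it makes while seeing only blanks leave some element uncovered. So with probability at least $s^{-2}$, it sees only blanks and $Z$ remains uniform. It then never finds $Z$ with probability at least $1/2$. Its regret is at least $K/(4s^2)\ge3n^{1-\kappa}$.

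**Part (b).** Take a formula with $N\le s$ variables and $m\le s$ clauses. Let $\theta$ be uniform on $\{0,\dots,N\}$, and put $n_1=gk$. In probe rounds, arm $v\in[N]$ displays a message if $\theta=v$, and all other arms are blank.

Each clause then receives a stage of $\ell=\lceil s^{6/\kappa}\rceil$ rounds. In a stage, every arm has a *trap set*. Its reward is Bernoulli with mean $1/2-\Delta$ if $\theta$ is in its trap set, and mean $1/2$ otherwise, where $\Delta=1/(4\sqrt{m\ell})$. The trap sets are as follows.

- Each conjunction in the clause has an arm that traps exactly its variables.
- Each $v\in[N]$ has an arm that traps every environment except $v$.
- Any remaining arms trap every environment.

Every environment has an arm of mean $1/2$ in every stage. The condition on $pn_1$ holds because $g$ exceeds every fixed power of $\log s$.

On a YES instance, probe the true variables. If one equals $\theta$, use its arm. Otherwise use a satisfied conjunction in each stage. The regret is zero.

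On a NO instance, let $\mathbb P_\circ$ be the law of the run when all probes are blank and all later rewards are fair bits. Let $W\ni0$ be the set of unprobed environments. The probed variables fail to satisfy some clause, and in that clause's stage every arm traps a member of $W$.

Let $f_v$ be $\mathbf 1\{v\in W\}$ times the fraction of post-probe pulls that trap $v$. Then $\sum_vf_v\ge1/m$, so $\mathbb E_\circ f_v\ge1/(2s^2)$ for some $v$.

On $\{v\in W\}$, the probe rounds have the same law under $\mathbb P_v$ and $\mathbb P_\circ$. The likelihood ratio $d\mathbb P_\circ/d\mathbb P_v$ of the later rounds has second moment under $\mathbb P_v$ at most
$$\Big(1+\frac{\Delta^2}{1/4-\Delta^2}\Big)^{m\ell}\le e^{1/3}<2.$$
Cauchy–Schwarz gives $\mathbb E_vf_v\ge\mathbb E_vf_v^2\ge1/(8s^4)$. The regret is therefore at least
$$\frac{\Delta m\ell}{8s^4(N+1)}\ge\frac{\sqrt{m\ell}}{64s^5}\ge3n^{1/2-\kappa},$$
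where the last step uses $s^{6/\kappa}\le n\le2m\ell$.

**Part (c).** Take a formula as in (b), put $n_1=gk$, and let $K$ be the least power of two with $K\ge\max(s,2n_1)$. Let $Z$ be a uniform arm, viewed as a bit string.

Share $Z$ among the variables by the scheme of Benaloh and Leichter [21]. An OR gate copies its string to its children, and an AND gate splits its string into random XOR shares. The shares of a satisfying set of variables determine $Z$. Those of any other set are independent of $Z$.

In probe rounds, arm $v$ displays the shares of variable $v$, and the remaining arms are blank. The final $K/2$ rounds are as in (a). All shares are linear over $\mathbb F_2$, so exact posterior inference requires only Gaussian elimination and enumeration of $Z$. The condition on $pn_1$ holds as in (b).

On a YES instance, $k$ probes determine $Z$. On a NO instance, every possible probe transcript involves a nonsatisfying set, so its probability is the same for every value of $Z$. Thus $Z$ remains uniform, and the regret is at least $K/4\ge n/4\ge3n^{1-\kappa}$. ∎
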